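# Dimension-Free Accelerated Convergence of BFGS and Conic Model Methods at Singular Minimizers of Convex Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

**Dimension-Free Accelerated Convergence of BFGS and Conic Model Methods at Singular Minimizers of Convex Polynomials.** We study the BFGS method and Sheng's conic model variants with a Wolfe or a bisection line search. Let the objective be a convex polynomial of degree $d$ whose Hessian is at most $LI$ on the initial level set, and let the initial matrix be $LI$. Suppose that the Hessian at a minimizer has at most $r$ eigenvalues below $L/\kappa$; these may be zero. We prove that the relative error after $k$ iterations is at most $\exp(-(k-k_0)/(C\sqrt\kappa))$. Here $C$ depends only on $r$, $d$ and the parameters of the method, and $k_0$ is polynomial in $\kappa$ and in a scaled initial distance. Neither depends on the number of variables, and the order $\sqrt\kappa$ is optimal. For a convex analytic function with a unique minimizer, Wolfe steps and any initial matrix, we bound the asymptotic linear rate in terms of the corank of the Hessian and the order of vanishing.

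*AMS Subject Classifications:* 65K05, 90C53, 90C25

*Key words:* BFGS method, conic model, inexact line search, singular Hessian, acceleration, unconstrained optimization.

**Dimensionsunabhängige beschleunigte Konvergenz von BFGS- und konischen Verfahren in singulären Minimalstellen konvexer Polynome.** Die Hesse-Matrix eines konvexen Polynoms vom Grad $d$ sei auf der Anfangsniveaumenge durch die Startmatrix $LI$ beschränkt und habe in einer Minimalstelle höchstens $r$ Eigenwerte unterhalb von $L/\kappa$. Dann erreichen das BFGS-Verfahren und Shengs konische Varianten mit Wolfe- oder Halbierungsschrittweiten nach einer Anlaufphase die Rate $\exp(-k/(C\sqrt\kappa))$. Die Konstante $C$ hängt von $r$, $d$ und den Verfahrensparametern ab, nicht aber von der Dimension.

## 1. Introduction

We are concerned with the problem

$$\text{minimize}\quad f(x),\qquad f:\mathbb R^n\to\mathbb R\ \text{ convex},\quad f\in C^2, \tag{1.1}$$

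and with iterations $x_{k+1}=x_k-\lambda_kB_k^{-1}f'(x_k)$ in which the BFGS formula enforces

$$B_{k+1}(x_{k+1}-x_k)=\alpha_k\bigl(f'(x_{k+1})-f'(x_k)\bigr). \tag{1.2}$$

The classical method has $\alpha_k=1$. Starting from Davidon's conic models [5], Sheng [18] used function values to choose $\alpha_k$ in a fixed interval and to predict $\lambda_k$. One of these choices of $\alpha_k$ is due to Yuan [19]. The theory in [18] gives local superlinear convergence when the Hessian at the minimizer is nonsingular. The experiments there use only a bisection search, and they include Powell's singular function, a convex quartic outside that theory. This raises the question of how fast such methods are when the step is only roughly right and no quadratic describes $f$ near its minimizer.

The natural standard is the conjugate gradient method. It coincides with BFGS on quadratics if the searches are exact and $B_0$ is a multiple of the identity [12]. It needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations in every dimension, where $\kappa$ is the condition number. Moreover, a few isolated eigenvalues can be left out of $\kappa$ at the price of a delay [1].

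Much less is known for inexact searches. Powell [15] proved global convergence of BFGS on convex functions, and Byrd and Nocedal [4] treated backtracking on uniformly convex ones. Explicit rates were given by Rodomanov and Nesterov [16], by Jin, Jiang and Mokhtari [9], and by Jin and Mokhtari [10]. The dimension-free bound in [9] is $O(\kappa\log(1/\varepsilon))$. The faster rates in these papers begin after a number of steps that in general grows with $n$. Accelerated rates are known for other quasi-Newton schemes, built on proximal extragradient steps [8].

Without strong convexity, Ding, Jin, Yang and Zhou [7] obtained the rate $O(1/k)$. They also obtained a linear rate under the Polyak–Łojasiewicz inequality, which fails already for $x^4$. Jin, Ren, Ho and Mokhtari [11] proved linear convergence for $\|Ax-b\|^q$ with zero residual and the exact initial Hessian, a case in which all iterates lie on a line. Decker and Kelley [6] gave a local result for Broyden's method at singular roots.

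In this paper we show that both properties of conjugate gradients, the square root and the insensitivity to a few eigenvalues, survive inexact searches and singular minimizers. Let $f$ be a convex polynomial of degree $d$ with minimizer $x^*$, and let $f''\preceq B_0=LI$ on the initial level set. If $f''(x^*)$ has at most $r$ eigenvalues below $L/\kappa$, then

$$f(x_k)-f(x^*)\le\bigl(f(x_0)-f(x^*)\bigr)\exp\Bigl(-\frac{k-k_0}{C\sqrt\kappa}\Bigr). \tag{1.3}$$

The constant $C$ depends on $r$, $d$ and the parameters of the method. The delay $k_0$ is polynomial in $\kappa$ and in a scaled initial distance. Neither depends on $n$. We know of no earlier published bound of order $\sqrt\kappa$ for BFGS with an inexact search, even on quadratics.

The proof rests on one observation: a weighted mean of the gradients over a stretch of iterations is almost orthogonal to earlier displacements. Exact orthogonality relations of this kind underlie the conjugate gradient method of Nemirovsky and Yudin [13]. We show that slow progress would produce more than $r$ independent directions modulo a subspace of codimension $r$.

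Section 2 describes the algorithms. Section 3 gives estimates for the update and treats the nonsingular case. Section 4 proves the main bound for convex functions that satisfy an inequality of Markov type. Section 5 applies it to polynomials and analytic functions, and Section 6 contains final remarks.

We write $f_k=f(x_k)$, $g_k=f'(x_k)$, $\Delta_k=f_k-f(x^*)$ and $a^+=\max\{a,0\}$. For a positive semidefinite matrix $X$ we put $\|z\|_X=(z^TXz)^{1/2}$. The symbol $\preceq$ denotes the order of quadratic forms, and $\operatorname{osc}$ denotes the maximum minus the minimum of a function.

## 2. The Algorithms

Fix $0<\varepsilon_1<1$, $0<\mu\le\frac12$ and $0<\rho_1\le1\le\rho_2$. We call these four numbers the *parameters*. All constants below may depend on them.

**Algorithm 2.1**

(1) Choose $x_0$ and a symmetric positive definite $B_0$. Put $k=0$.

(2) If $g_k=0$, stop.

(3) Choose $\lambda_k>0$, and put

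$$s_k=-\lambda_kB_k^{-1}g_k,\quad x_{k+1}=x_k+s_k,\quad y_k=g_{k+1}-g_k,\quad u_k=-g_k^Ts_k,\quad t_k=s_k^Ty_k.$$

It is required that $t_k>0$ and

$$f_k-f_{k+1}\ge\varepsilon_1u_k, \tag{2.1}$$

$$\lambda_k\ge\mu\quad\text{or}\quad t_k\ge\mu u_k. \tag{2.2}$$

(4) Choose any $\alpha_k\in[\rho_1,\rho_2]$, and put

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+Y_k,\qquad Y_k=\alpha_k\frac{y_ky_k^T}{t_k}. \tag{2.3}$$

Increase $k$ and go to (2).

**Remark 2.1.** Every step satisfying the weak Wolfe conditions is admissible, since the curvature condition $g_{k+1}^Ts_k\ge c_2g_k^Ts_k$ means $t_k\ge(1-c_2)u_k$.

Formula (2.3) is the inverse of the update (3.1) of [18]. As implemented there, Algorithms 3.1–3.3 keep the predicted step factor above a fixed positive number and halve it until (2.1) holds. The next lemma shows that on polynomials they too are instances of Algorithm 2.1.

**Lemma 2.1.** *Let $f$ be a convex polynomial of degree at most $d$ that has a minimizer. Let $\lambda_k$ be the first of $\bar\lambda_k,\bar\lambda_k/2,\dots$ to satisfy (2.1), where $\bar\lambda_k\ge\mu_0>0$. Then $t_k>0$, and (2.2) holds with $\mu$ depending only on $\mu_0$, $\varepsilon_1$ and $d$.*

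*Proof:* Put $\phi(\zeta)=f(x_k+\zeta s_k)$, so that $t_k=\int_0^1\phi''$. If $t_k=0$, then $\phi$ is affine with negative slope, which is impossible. If the first trial is accepted, then $\lambda_k\ge\mu_0$. Otherwise $2\lambda_k$ was rejected, and

$$2(1-\varepsilon_1)u_k<\phi(2)-\phi(0)-2\phi'(0)=\int_0^2(2-\zeta)\phi''(\zeta)\,d\zeta\le c_d\,t_k .$$

The last inequality holds because $\phi''\ge0$ and all norms on the polynomials of degree at most $d$ are equivalent. ∎

We assume $\Delta_0>0$. If the algorithm stops, we put $\Delta_k=0$ for all later $k$. In the proofs, $N\ge1$ denotes an index with $\Delta_N>0$, and only the steps $0,\dots,N$ are used.

## 3. Estimates for the Update

Each result will name the parts of the following assumption that it needs.

**Basic Assumption:** The function $f$ is convex, is of class $C^2$, and has a minimizer $x^*$. The set $D$ is convex and contains $x^*$ and the iterates.

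(A1) There is a matrix $\bar B\succeq B_0$ with $f''(x)\preceq\bar B$ on $D$.

(A2) There are a positive definite matrix $A$, a number $\chi\ge1$ and an integer $r\ge0$ with the following property. For each $x\in D$, the eigenvalues of $A^{-1}f''(x)$ are at most $\chi$, and at most $r$ of them are smaller than $1$.

(A3) There is a number $K\ge16$ such that

$$\|x'-x\|^2_{f''(x)}\le K\operatorname{osc}_{[x,x']}f\qquad\text{for all }x,x'\in D.$$

The algorithm does not know $A$, and the exceptional eigenvectors in (A2) may vary with $x$. We fix any $\kappa\ge1$ and define

$$\Phi(X)=\sum_i\bigl(\operatorname{eig}_i(A^{-1}X)-\kappa\bigr)^+,\qquad \Psi=\log\det(B_0^{-1}\bar B),\qquad R=\frac{\|x_0-x^*\|^2_{B_0}}{\Delta_0}.$$

In the principal case $f''\preceq B_0\preceq\kappa A$ we take $\bar B=B_0$, and then $\Phi(B_0)=\Psi=0$.

A *window* is an interval $W=[a,b]$ of indices with $a<b$. Sums over $W$ run over $a\le k<b$. Put

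$$\nu_k=g_k^TB_k^{-1}g_k=\frac{u_k}{\lambda_k},\qquad G_W=\sum_W\frac{g_kg_k^T}{\nu_k}.$$

**Lemma 3.1.** *For every window $W=[a,b]$ and every point $w$,*

$$Y_k\preceq\rho_2\int_0^1f''(x_k+\zeta s_k)\,d\zeta, \tag{3.1}$$

$$B_b+G_W=B_a+\sum_WY_k, \tag{3.2}$$

$$\|x_b-w\|^2_{B_b}+\sum_W\frac{(g_k^T(x_k-w))^2}{\nu_k}=\|x_a-w\|^2_{B_a}+\sum_W\|x_{k+1}-w\|^2_{Y_k}. \tag{3.3}$$

*Proof:* The integral in (3.1) maps $s_k$ to $y_k$, so (3.1) is the Cauchy–Schwarz inequality. Since $B_ks_k=-\lambda_kg_k$, the term subtracted in (2.3) is $g_kg_k^T/\nu_k$. This gives (3.2).

The matrix $B_k-g_kg_k^T/\nu_k$ annihilates $s_k$. Its quadratic form therefore has the same value at $x_k-w$ and at $x_{k+1}-w$. Summation gives (3.3). ∎

We measure the length of the steps by

$$\hat\lambda_k=\frac{u_k+u_{k+1}}{\nu_k},\qquad \omega_k=\log(1+\hat\lambda_k)\le\hat\lambda_k^{1/2}.$$

By (2.1) and the Cauchy–Schwarz inequality,

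$$\Bigl(\sum_W\omega_k\Bigr)^2\le\frac{2\Delta_a}{\varepsilon_1}\sum_W\frac1{\nu_k}. \tag{3.4}$$

The next lemma adapts Powell's determinant argument [15] to condition (2.2).

**Lemma 3.2.** *Assume (A1). There is a $\gamma>0$, depending only on the parameters, such that*

$$\sum_{k<N}\omega_k\ge\gamma N\qquad\text{if }N\ge2\Psi. \tag{3.5}$$

*Proof:* Step $k$ multiplies the determinant by $\alpha_kt_k/s_k^TB_ks_k=\alpha_kt_k\nu_k/u_k^2$. Call the step regular if $t_k\ge\mu u_k$. For a regular step the factor is at least $\rho_1\mu/\lambda_k$.

For an irregular step we have $g_{k+1}^Ts_k\le-u_k/2$, and hence

$$u_k^2/4\le\nu_{k+1}\,s_k^TB_{k+1}s_k=\nu_{k+1}\alpha_kt_k .$$

In this case the factor is at least $\nu_k/(4\nu_{k+1})\ge\lambda_{k+1}/(4\hat\lambda_k)$.

Group an irregular step $k$ with step $k+1$ if $\lambda_{k+1}<\mu$. Step $k+1$ is then regular by (2.2), so these pairs are disjoint. Every other step forms a group by itself. A group beginning at $k$ multiplies the determinant by at least $\rho_1\mu/(4\hat\lambda_k)$.

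Let $m\ge N/2$ be the number of groups that begin before $N$. They cover the first $N'\le2m$ steps. We have $B_{N'}\preceq\bar B+\sum_{k<N'}Y_k$, and each $Y_k\preceq\rho_2\bar B$ has rank one. Thus

$$\det(B_0^{-1}B_{N'})\le e^{\Psi}(1+\rho_2)^{N'}\le e^m(1+\rho_2)^{2m}.$$

The geometric mean of the $m$ numbers $\hat\lambda_k$ is therefore at least $\gamma_0=\rho_1\mu/(4e(1+\rho_2)^2)$. Since $v\mapsto\log(1+e^v)$ is convex and increasing, (3.5) holds with $\gamma=\frac12\log(1+\gamma_0)$. ∎

We have no uniform bound for the matrices $B_k$. In its place we use $\Phi$, which charges only the part of the spectrum above $\kappa$. Define

$$\tau(W)=\Phi(B_a)-\Phi(B_b)+2\rho_2\chi(b-a). \tag{3.6}$$

This quantity is additive over adjacent windows.

**Lemma 3.3.** *Assume (A2). For every window,*

$$\rho_2\chi(b-a)\le\tau(W),\qquad G_W\preceq(\kappa+\tau(W))A. \tag{3.7}$$

*Proof:* Choose coordinates with $A=I$. Then

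$$\Phi(X)=\max_{0\preceq Q\preceq I}\operatorname{tr}Q(X-\kappa I).$$

So $\Phi$ is monotone, and $\Phi(X+Y)\le\Phi(X)+\operatorname{tr}Y$ for $Y\succeq0$.

We also have $\Phi(X+Y)\ge\Phi(X)+\Phi(Y)$ for $X,Y\succeq0$, a case of Rotfel'd's inequality [17]. Indeed, put $Z=[X^{1/2},Y^{1/2}]$. The matrix $Z^TZ$ has the same nonzero eigenvalues as $X+Y=ZZ^T$, and its diagonal blocks are $X$ and $Y$. It suffices to restrict the maximum for $Z^TZ$ to block diagonal $Q$.

Since $Y_k$ has rank one, (3.1) gives $\operatorname{tr}Y_k\le\rho_2\chi$. By (3.2),

$$\Phi(B_b)+\Phi(G_W)\le\Phi(B_a)+\rho_2\chi(b-a).$$

Thus $\tau(W)\ge\Phi(G_W)+\rho_2\chi(b-a)$, which implies both assertions. ∎

These estimates already settle the nonsingular case.

**Theorem 3.4.** *Assume (A1), and (A2) with $r=0$. Let $0<\varepsilon\le1$. There is a constant $c$, depending only on the parameters, such that $\Delta_k<\varepsilon\Delta_0$ for*

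$$k>c(\sqrt\kappa+\chi)\log(2/\varepsilon)+\Phi(B_0)+2\Psi .$$

*Proof:* Let $N\ge\Phi(B_0)+2\Psi$ and $\Delta_N\ge\varepsilon\Delta_0$. Divide $[0,N]$ into $J\le\log_2(2/\varepsilon)$ windows $W=[a,b]$ such that $\Delta_k\ge\Delta_a/2$ for $a\le k<b$. We have $\|x_k-x^*\|_A^2\le2\Delta_k$ and

$$\Delta_k\le g_k^T(x_k-x_a)+g_k^T(x_a-x^*).$$

Apply (3.3) with $w=x_a$ to the first term and (3.7) to the second. This gives

$$\sum_W\frac{\Delta_k^2}{\nu_k}\le16\tau(W)\Delta_a+4(\kappa+\tau(W))\Delta_a\le20(\kappa+\tau(W))\Delta_a .$$

By (3.4), $(\sum_W\omega_k)^2\le160(\kappa+\tau(W))/\varepsilon_1$. The numbers $\tau(W)$ have sum at most $3\rho_2\chi N$. Hence (3.5) and the Cauchy–Schwarz inequality yield

$$\gamma^2N^2\le\frac{160}{\varepsilon_1}\bigl(J^2\kappa+3\rho_2\chi JN\bigr).$$

It follows that $N\le c(\sqrt\kappa+\chi)\log(2/\varepsilon)$. ∎

**Remark 3.1.** Let $(L/\kappa)I\preceq f''\preceq LI=B_0$. The choice $A=(L/\kappa)I$, $\chi=\kappa$ recovers the order of the bound in [9]. If the Hessians stay within a factor $\chi\le\sqrt\kappa$ above some fixed $A\succeq(L/\kappa)I$, the bound is $O(\sqrt\kappa\log(2/\varepsilon))$. For a quadratic we may take $\chi=1$.

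## 4. Convergence Analysis in the Singular Case

In this section we assume (A2) and (A3). Fix $M\ge\kappa$, to be chosen later, and introduce the norms

$$|z|_k=\min_{z=z_0+z_1}\bigl(\|z_0\|_A+M^{-1/2}\|z_1\|_{B_k}\bigr).$$

For a window $W=[a,b]$, let $X_W$ be the convex hull of $x_a,\dots,x_b$. Put

$$P(W)=f_a-\min_{X_W}f,\qquad \sigma(W)=\frac1M\sum_W\frac1{\nu_k},\qquad \theta(W)=\frac{\tau(W)}M,\qquad E(W)=e^{\theta(W)}.$$

These four numbers are positive and do not decrease when the window is enlarged. We also need the mean gradient and two seminorms:

$$\bar g_W=\frac1{M\sigma(W)}\sum_W\frac{g_k}{\nu_k},$$

$$q_W(z)=\max_{x\in X_W}\|z\|_{f''(x)},\qquad p_W(z)=q_W(z)+P(W)^{-1/2}\max_{x\in X_W}|f'(x)^Tz|.$$

For $W'\subset W$,

$$q_{W'}\le q_W\le p_W,\qquad p_{W'}\le\sqrt{P(W)/P(W')}\;p_W. \tag{4.1}$$

We omit the argument $W$ when it is clear, and write $P_i,\sigma_i,\dots$ for the quantities of a window $W_i$. A *chord* of $W$ is a difference of two points of $X_W$. Every statement about $W$, including Lemma 3.3, uses (A2) only on $X_W$.

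**Lemma 4.1.** (a) *Every chord $z$ of $W$ satisfies $q_W(z)\le2\sqrt{KP}$ and $p_W(z)\le K^2\sqrt P$.*

(b) *If $g$ is a convex combination of gradients at points of $X_W$, then for all $z$*

$$|g^Tz|/\sqrt P\le p_W(z)\le Kq_W(z)+|g^Tz|/\sqrt P .$$

(c) *If $W$ is the union of adjacent windows $W_1$ and $W_2$, then $P\le K^2\max\{P_1,P_2\}$.*

*Proof:* By convexity $f\le f_a$ on $X_W$, so $\operatorname{osc}_{X_W}f=P$. Thus (A3) gives $\|x'-x\|_{f''(x)}\le\sqrt{KP}$ for $x,x'\in X_W$. The triangle inequality gives the bound for $q_W$. Taylor's formula now yields

$$|f'(x)^T(x'-x)|\le P+2KP\le3KP. \tag{4.2}$$

Hence $p_W(z)\le8K\sqrt P$ for a chord, which proves (a).

Integration along a segment gives $|(f'(x)-f'(x'))^Tz|\le2\sqrt{KP}\,q_W(z)$ for $x,x'\in X_W$. Since $1+2\sqrt K\le K$, part (b) follows.

For (c), let $x_j$ be the common iterate. By (4.2), applied in $W_1$ and in $W_2$,

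$$f(x)\ge f_j+g_j^T(x-x_j)\ge f_j-3K\max\{P_1,P_2\}\qquad(x\in X_W).$$

Since $f_a-f_j\le P_1$, we get $P\le4K\max\{P_1,P_2\}$. ∎

**Lemma 4.2.** *Let $W=[a,b]$. For all $z$ and $w$, and every chord $z^*$ of $W$,*

$$\max\bigl\{|z|_b,\ \sqrt\sigma\,|\bar g_W^Tz|\bigr\}\le2E\bigl(|z|_a+q_W(z)\bigr), \tag{4.3}$$

$$|z^*|_b\le KE\sqrt P, \tag{4.4}$$

$$\bar g_W^T(x_a-w)\ge f_b-f(w)-KE\sqrt{P/\sigma}. \tag{4.5}$$

*Proof:* Let $z=z_0+z_1$ attain the minimum in $|z|_a$. Then $q_W(z_1)\le q_W(z)+\sqrt\chi\,\|z_0\|_A$. By (3.1), (3.2) and (3.7),

$$M^{-1/2}\max\{\|z_1\|_{B_b},\|z_1\|_{G_W}\}\le M^{-1/2}\|z_1\|_{B_a}+\sqrt\theta\,\bigl(q_W(z)+\|z_0\|_A\bigr),$$

$$M^{-1/2}\|z_0\|_{G_W}\le(1+\sqrt\theta)\|z_0\|_A .$$

So both $|z|_b$ and $M^{-1/2}\|z\|_{G_W}$ are at most $(1+2\sqrt\theta)(|z|_a+q_W(z))$. The Cauchy–Schwarz inequality gives $\sqrt\sigma\,|\bar g_W^Tz|\le M^{-1/2}\|z\|_{G_W}$. Since $1+2\sqrt\theta\le2E$, we obtain (4.3).

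For $a\le i<b$, apply (3.3) to $[i,b]$ with $w=x_i$. By Lemma 4.1(a) and (3.7),

$$\|x_b-x_i\|^2_{B_b}+\sum_{k=i}^{b-1}\frac{(g_k^T(x_k-x_i))^2}{\nu_k}\le4KPM\theta. \tag{4.6}$$

Thus $|z^*|_b\le4\sqrt{KP\theta}\le KE\sqrt P$, which is (4.4).

Finally, convexity gives $g_k^T(x_a-w)\ge f_b-f(w)-g_k^T(x_k-x_a)$ for $a\le k<b$. Average these inequalities with the weights $1/(M\sigma\nu_k)$. By (4.6) with $i=a$, the average of the last terms has modulus at most $2\sqrt{KP\theta/\sigma}$. This proves (4.5). ∎

The next lemma enlarges a subspace on which $|\cdot|_b$ is under control.

**Lemma 4.3.** *Let $W=[a,b]$, let $g$ be as in Lemma 4.1(b), and let $z^*$ be a chord with $g^Tz^*\ge v$, where $0<v\le P$. Suppose that $\Lambda\ge E$ and that*

$$|z|_b\le\Lambda p_W(z),\qquad |g^Tz|\le\frac{v}{2K^2\sqrt P}\,p_W(z)$$

*on a subspace $V$. Then $z^*\notin V$, and $|z|_b\le K^3(P/v)\Lambda\,p_W(z)$ on $V+\mathbb Rz^*$.*

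*Proof:* Let $z=z'+cz^*$ with $z'\in V$. Lemma 4.1 gives $p_W(z')\le p_W(z)+|c|K^2\sqrt P$, and therefore

$$|c|v\le|g^Tz|+|g^Tz'|\le2\sqrt P\,p_W(z)+|c|v/2 .$$

So $|c|\le4\sqrt P\,p_W(z)/v$. Taking $z=0$ shows that $z^*\notin V$. By (4.4),

$$|z|_b\le\Lambda p_W(z)+2\Lambda|c|K^2\sqrt P\le9K^2(P/v)\Lambda\,p_W(z).\qquad∎$$

**Definition.** Let $0\le m\le2r+1$ and $\Lambda\ge1$. A window $W=[a,b]$ has *type $m$ with constant $\Lambda$* if there is a subspace of codimension at most $r-\lceil m/2\rceil$ on which

$$|z|_b\le\Lambda q_W(z)\quad(m\text{ even}),\qquad |z|_b\le\Lambda p_W(z)\quad(m\text{ odd}).$$

Since $|z|_b\le\|z\|_A$, (A2) shows that every window has type $0$ with constant $1$. No window has type $2r+1$, because a codimension cannot be negative.

**Lemma 4.4.** *Let $W_1$ have type $m\le2r$ with constant $\Lambda$, and let $W_2$ begin where $W_1$ ends.*

(a) *The window $W=W_1\cup W_2$ has type $m$ with constant $K^7E\Lambda$.*

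(b) *Let $m$ be even, let $W_3$ begin where $W_2$ ends, and put $W=W_1\cup W_2\cup W_3$. If*

$$P_3\sqrt{\sigma_2/P}\ge K^3E_2\Lambda, \tag{4.7}$$

*then $W$ has type $m+1$ with constant $K^4E\Lambda P/P_3$.*

(c) *Let $m$ be odd, and put $W=W_1\cup W_2$. If*

$$\sqrt{P_1\sigma_2}\ge K^3E_2\Lambda, \tag{4.8}$$

*then $W$ has type $m+1$ with constant $K^4E\Lambda\max\{1,\sqrt{P_2/P_1}\}$.*

*Proof:* Let $U$ be the subspace belonging to $W_1$. Let $j$ be the end of $W_1$ and $b$ the end of $W$.

(a) For even $m$, (4.3) gives $|z|_b\le4E\Lambda q_W(z)$ on $U$.

Let $m$ be odd. If $P_1\ge P_2$, then $p_{W_1}\le Kp_W$ by (4.1) and Lemma 4.1(c). So (4.3) gives $|z|_b\le4KE\Lambda p_W(z)$ on $U$.

If $P_1<P_2$, put $V=U\cap g_j^\perp$. On $V$ we have $p_{W_1}\le Kq_{W_1}\le Kp_W$ by Lemma 4.1(b), so the same bound holds there. Let $w$ minimize $f$ on $X_{W_2}$. Then $g_j^T(x_j-w)\ge P_2\ge P/K^2$. Apply Lemma 4.3 with $g=g_j$, $z^*=x_j-w$ and $v=P_2$. It gives a subspace whose codimension is at most that of $U$, with constant $4K^6E\Lambda$.

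(b) Put $g=\bar g_{W_2}$. By (4.3) for $W_2$ and by (4.7),

$$|g^Tz|\le\frac{4E_2\Lambda}{\sqrt{\sigma_2}}\,q_W(z)\le\frac{P_3}{4K^2\sqrt P}\,p_W(z)\qquad(z\in U).$$

By (4.3) for $W_2\cup W_3$, we have $|z|_b\le4E\Lambda p_W(z)$ on $U$. Let $w$ minimize $f$ on $X_{W_3}$. Then (4.5) and (4.7) give

$$g^T(x_j-w)\ge P_3-KE_2\sqrt{P_2/\sigma_2}\ge P_3/2 .$$

Lemma 4.3 with $V=U$ and $v=P_3/2$ lowers the codimension by one, with constant $8K^3E\Lambda P/P_3$.

(c) Again put $g=\bar g_{W_2}$. By (4.1) and (4.3),

$$\max\{|z|_b,\sqrt{\sigma_2}\,|g^Tz|\}\le4E_2\Lambda\sqrt{P/P_1}\;p_W(z)\qquad(z\in U).$$

So (4.8) implies $|g^Tz|/\sqrt P\le p_W(z)/2$ on $U$. Lemma 4.1(b) then gives $p_W\le2Kq_W$ on $U$. Insert this in the last display and use Lemma 4.1(c). ∎

We now show that the sum of the $\omega_k$ can be large only if $\log(P\sigma)$ or $\theta$ is large. Put

$$\delta=\frac1{96(r+1)},\qquad h(W)=\log\bigl(P(W)\sigma(W)\bigr),\qquad \ell(W)=h(W)^++\frac{\theta(W)+\log K}{\delta}.$$

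The function $\ell$ does not decrease when the window is enlarged. Call $W=[a,b]$ *even* if $b-a$ is even, and in that case put

$$\Omega(W)=\omega_a+\omega_{a+2}+\dots+\omega_{b-2}.$$

**Lemma 4.5.** *Every even window satisfies*

$$\Omega(W)\le\Gamma\sqrt M\,\ell(W),\qquad \Gamma=\varepsilon_1^{-1/2}(11/\delta)^{2r+1}K^{1/(2\delta)}.$$

*Proof:* For $0\le m\le2r+1$ put

$$\beta_m=12m\delta\le\tfrac14,\qquad C_m=(11/\delta)^mK^{1/(2\delta)}\sqrt{M/\varepsilon_1}.$$

Call $W$ *$m$-good* if it contains a window of type $m$ with constant $\exp(\beta_m\ell(W))$. We prove by induction that

$$\Omega(W)\le C_m\ell(W)\qquad\text{if $W$ is even and not $m$-good.} \tag{4.9}$$

For $m=0$ this is vacuous, and for $m=2r+1$ it is the lemma.

For an even window, (2.1) and the Cauchy–Schwarz inequality give

$$\hat\lambda_a^{1/2}+\hat\lambda_{a+2}^{1/2}+\dots+\hat\lambda_{b-2}^{1/2}\le\sqrt{M/\varepsilon_1}\;e^{h/2}.$$

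This has two consequences. If $h<\delta^{-1}\log K$, then $\Omega\le C_0\le C_0\ell$. In any case, each single term of $\Omega$ is at most $h^++\log(1+M/\varepsilon_1)\le C_0\ell$.

*Division of the window.* Assume (4.9) for some $m\le2r$. Let $W$ be even and not $(m+1)$-good, and write $\ell=\ell(W)$.

Cut even windows $W_1,\dots,W_s$ successively from the left of $W$. Each is the shortest one that is $m$-good and has $h_i\ge\delta^{-1}\log K$. Stop when no further such window fits; $s=0$ is allowed.

The remainder, if there is one, violates one of the two requirements. So does each $W_i$ without its last two steps, unless nothing is left of it. The induction hypothesis and the two consequences above give

$$\Omega(W)\le2C_mS+C_m\ell,\qquad S=\ell_1+\dots+\ell_s .$$

It is therefore enough to prove $S\le5\ell/\delta$. This is clear for $s\le2$, so let $s\ge3$.

*Comparison of neighboring windows.* Fix $i$ with $1\le i\le s-2$. Extend the window of type $m$ contained in $W_i$ to the right. If $m$ is even, extend it to the end of $W_i$; if $m$ is odd, to the end of $W_{i+1}$. By Lemma 4.4(a), the resulting window $W'$ has type $m$ with a constant $\Lambda$ such that

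$$\log\Lambda\le(\beta_m+7\delta)\ell_i+\theta_{i+1}\le(\beta_m+8\delta)\ell. \tag{4.10}$$

If $m$ is even, we apply Lemma 4.4(b) to $W'$, $W_{i+1}$ and $W_{i+2}\cup\dots\cup W_s$. In this case put

$$j=i+1,\qquad \xi_i=\log\frac{P(W_i\cup\dots\cup W_s)}{P(W_{i+2}\cup\dots\cup W_s)} .$$

If $m$ is odd, we apply Lemma 4.4(c) to $W'$ and $W_{i+2}$. In this case put

$$j=i+2,\qquad \xi_i=\tfrac12\log(P_{i+2}/P_{i+1}).$$

In both cases the monotonicity of $P$ shows two things. The left side of the hypothesis, (4.7) or (4.8), is at least $\exp(h_j/2-\xi_i)$. The constant in the conclusion is at most $K^4E(W)\Lambda\exp(\xi_i^+)$.

Since $W$ is not $(m+1)$-good, either the hypothesis fails or that constant exceeds $\exp(\beta_{m+1}\ell)$. Therefore

$$\xi_i>h_j/2-4\delta\ell_j-\log\Lambda\qquad\text{or}\qquad\xi_i^+>(\beta_m+8\delta)\ell-\log\Lambda .$$

In the first alternative we use

$$h_j/2\ge\tfrac14(\ell_j-\theta_j/\delta)\ge\beta_{m+1}\ell_j-\theta_j/\delta .$$

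In the second, the right side is nonnegative by (4.10), so $\xi_i^+=\xi_i$; also $\ell\ge\ell_j$. Both alternatives thus give

$$\xi_i\ge(\beta_m+8\delta)\ell_j-(\beta_m+7\delta)\ell_i-\theta_j/\delta-\theta_{i+1}. \tag{4.11}$$

*Summation.* Since $h_i\ge0$, we have $P_i\ge1/\sigma_i\ge1/\sigma(W)$. So every value of $\log P$ that occurs in the $\xi_i$ lies in the interval $[-\log\sigma(W),\log P(W)]$, whose length is at most $\ell$. The sum of the $\xi_i$ telescopes and is at most $2\ell$.

The sum of the $\ell_j$ in (4.11) omits two terms of $S$, so it is at least $S-2\ell$. Also $\sum_i\theta_i\le\theta(W)\le\delta\ell$. Summing (4.11), we obtain

$$2\ell\ge(\beta_m+8\delta)(S-2\ell)-(\beta_m+7\delta)S-2\ell .$$

Hence $\delta S\le5\ell$, and the induction is complete. ∎

It remains to bound $P\sigma$ in terms of the error. On the convex hull of $x^*$ and the iterates, the oscillation of $f$ is $\Delta_0$. So (A3) and (3.1) give $\|x_{k+1}-x^*\|^2_{Y_k}\le4K\rho_2\Delta_0$. Using (3.3) with $w=x^*$ and $\Delta_k\le g_k^T(x_k-x^*)$, we get

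$$\sum_{k<b}\frac{\Delta_k^2}{\nu_k}\le(R+4K\rho_2b)\Delta_0. \tag{4.12}$$

**Lemma 4.6.** *Let $\Delta_N\ge\varepsilon\Delta_0$ with $0<\varepsilon\le1$, and let $0\le a<N$. Assume (A3) on $D$, and (A2) on the convex hull of $x_a,\dots,x_{N+1}$. Then, with $\gamma$ as in Lemma 3.2,*

$$\sum_{k=a}^{N-1}\omega_k\le\frac\gamma2\Bigl[N+\Phi(B_a)+C(\sqrt\kappa+\chi)\log\frac{2+R}{\varepsilon}\Bigr]. \tag{4.13}$$

*Here $C=c\,(K(r+1))^{108(r+1)}$, and $c$ depends only on the parameters.*

*Proof:* Let $W=[a,N+1]$ and $\bar\theta=(\Phi(B_a)+4\rho_2\chi N)/M$. Then $\theta(W)\le\bar\theta$. Since $P\le\Delta_0$, (4.12) gives $P\sigma\le\varepsilon^{-2}(R+2K\bar\theta)$. Hence

$$\ell(W)\le2\log\frac{1+R}\varepsilon+\frac2\delta(\log K+\bar\theta).$$

Split the sum in (4.13) according to the parity of $k$. Each nonempty part equals $\Omega$ of an even window contained in $W$. By Lemma 4.5, the whole sum is at most $2\Gamma\sqrt M\,\ell(W)$. Now choose

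$$\sqrt M=\sqrt\kappa+\frac{32\,\Gamma\rho_2\chi}{\gamma\delta}.$$

The term containing $\bar\theta$ is then at most $\frac\gamma2(N+\Phi(B_a))$. The other terms give the last term of (4.13), with a constant $O(\Gamma^2\delta^{-2}\log K)$. This is at most the stated $C$, because $11\cdot96\le K^3$. ∎

**Theorem 4.7.** *Assume (A1)–(A3), and let $0<\varepsilon\le1$. With $C$ as in Lemma 4.6, Algorithm 2.1 satisfies $\Delta_k<\varepsilon\Delta_0$ for*

$$k>C(\sqrt\kappa+\chi)\log\frac{2+R}\varepsilon+\Phi(B_0)+2\Psi. \tag{4.14}$$

*If $f''\preceq B_0\preceq\kappa A$ on $D$, the last two terms can be omitted.*

*Proof:* Let $N\ge2\Psi$ and $\Delta_N\ge\varepsilon\Delta_0$. Combine (3.5) with (4.13) for $a=0$. This gives $N\le\Phi(B_0)+C(\sqrt\kappa+\chi)\log((2+R)/\varepsilon)$. ∎

## 5. Polynomials and Analytic Functions

We use the classical inequalities of Markov and Chebyshev [2]. For a polynomial $\psi$ of degree at most $d$ and for $T\ge1$,

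$$\max_{[0,T]}|\psi'|\le\frac{d^2}T\operatorname{osc}_{[0,T]}\psi,\qquad \max_{[0,T]}|\psi|\le(4T)^d\max_{[0,1]}|\psi|. \tag{5.1}$$

Two applications of the first inequality show that a convex polynomial of degree at most $d$, where $d\ge2$, satisfies (A3) with $K=2d^4$ in every dimension. For polynomials, (A2) can be replaced by a condition at the minimizer alone.

**Theorem 5.1.** *Let $f$ be a convex polynomial of degree at most $d$ with a minimizer $x^*$. Let $f''\preceq LI$ on $D=\{x:f(x)\le f_0\}$, and let $B_0=LI$. Suppose that $\kappa\ge1$ and that $f''(x^*)$ has at most $r$ eigenvalues smaller than $L/\kappa$. Then Algorithm 2.1 satisfies*

$$\Delta_k\le\Delta_0\exp\Bigl(-\frac{k-k_0}{C\sqrt\kappa}\Bigr)\quad\text{for all }k,\qquad k_0=C\kappa(\kappa^{2d}+R). \tag{5.2}$$

*Here $R=L\|x_0-x^*\|^2/\Delta_0$, and $C$ depends only on $r$, $d$ and the parameters.*

*Proof:* Put $T=2d^2\kappa$ and $\varepsilon_0=(4T)^{-d}$. Let $D'$ be the convex set on which $f-f(x^*)\le\varepsilon_0\Delta_0$.

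For $x\in D'$, the second inequality in (5.1) shows that $x^*+\zeta(x-x^*)\in D$ for $0\le\zeta\le T$. For a unit vector $z$, the polynomial $z^Tf''(x^*+\zeta(x-x^*))z$ therefore takes values in $[0,L]$ on $[0,T]$. By the first inequality in (5.1),

$$\|f''(x)-f''(x^*)\|\le\frac L{2\kappa}\qquad(x\in D').$$

Obtain $A$ from $f''(x^*)$ by replacing each eigenvalue $\eta$ with $\frac12\max\{\eta,L/\kappa\}$. On $D'$ we have $f''\preceq3A$. We also have $f''\succeq A$ on the span of the eigenvectors with $\eta\ge L/\kappa$. Thus (A2) holds on $D'$ with $\chi=3$.

We use the results of Sections 3 and 4 with $2\kappa$ in place of $\kappa$. Since $LI\preceq2\kappa A$, we have $\Phi(B_0)=\Psi=0$. By (3.1) and (3.2), for every index $a\le N$,

$$\Phi(B_a)\le\sum_{k<a}\operatorname{tr}(A^{-1}Y_k)\le2\kappa\rho_2a .$$

Now let $a$ be the number of indices $k<N$ with $\Delta_k>\varepsilon_0\Delta_0$. From (3.4), (3.5) and (4.12),

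$$\gamma a\le\sum_{k<a}\omega_k\le\varepsilon_0^{-1}\sqrt{2(R+4K\rho_2a)/\varepsilon_1}.$$

So both $a$ and this sum are $O(\kappa^{2d}+R)$.

If $a=N$, then $N\le k_0$ for a suitable $C$, and (5.2) is trivial. Otherwise $x_a,\dots,x_{N+1}\in D'$. Add (4.13), with $\varepsilon=\Delta_N/\Delta_0$, to the bound for $\sum_{k<a}\omega_k$, and use (3.5). We obtain

$$N=O\Bigl(\kappa(\kappa^{2d}+R)+\sqrt\kappa\,\log\frac{\Delta_0}{\Delta_N}\Bigr),$$

which is (5.2). ∎

**Corollary 5.2.** *Theorem 5.1 holds for continuous convex polynomials on a real Hilbert space, with the hypothesis that $f''(x^*)\succeq(L/\kappa)I$ on a subspace of codimension at most $r$. In (5.2), $\sqrt\kappa$ cannot be replaced by $o(\sqrt\kappa)$, however large $k_0$ is taken.*

*Proof:* For given $N$, restrict $f$ to $x_0+V$, where $V$ is spanned by $s_0,\dots,s_N$ and $x^*-x_0$. The projected gradients and the compressions of the $B_k$ to $V$ obey Algorithm 2.1 for the steps $0,\dots,N$, with the same iterates. The hypotheses pass to $V$, and the constants do not depend on $\dim V$.

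For the second assertion we use [14, Theorem 2.1.13]. For each $\kappa>1$ there is a quadratic on $\ell^2$ with $(L/\kappa)I\preceq f''\preceq LI$ on which every method with $x_k\in x_0+\operatorname{span}(g_0,\dots,g_{k-1})$ satisfies

$$\Delta_k\ge\frac L{2\kappa}\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^{2k}\|x_0-x^*\|^2 .$$

By (3.2), Algorithm 2.1 with $B_0=LI$ is such a method. ∎

**Remark 5.1.** The polynomial delay $k_0$ disappears when the nonlinearity has low rank. Let

$$f(x)=\tfrac12x^TQx-b^Tx+\varphi(Jx)$$

have a minimizer, where $\varphi$ is a convex polynomial of degree at most $d$ in $r_2$ variables and $\|J\|\le1$. Let $0\preceq Q\preceq LI=B_0$, with at most $r_1$ eigenvalues of $Q$ below $L/\kappa$. Let $\varphi''(Jx)\preceq L'I$ on the initial level set. Theorem 4.7 applies with

$$A=\tfrac12\bigl(Q+(L/\kappa)I\bigr)+L'J^TJ,\qquad\bar B=LI+L'J^TJ,\qquad\chi=2,\qquad r=r_1+r_2,$$

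and with $2\kappa$ in place of $\kappa$. For fixed $r$ and $d$, the number of iterations is

$$O\Bigl(\sqrt\kappa\,\log\frac{2+R}\varepsilon+\log\Bigl(1+\frac{L'}L\Bigr)\Bigr).$$

In finite dimensions, $\Phi(B_0)$ and $\Psi$ are finite for every initial matrix. The asymptotic rate then has a bound that involves neither the dimension nor the conditioning.

**Theorem 5.3.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and real analytic, with a unique minimizer $x^*$. Let $r=\dim\ker f''(x^*)$, and let $d$ be the largest order of vanishing of $f-f(x^*)$ at $x^*$ along a line. For every $x_0$ and every positive definite $B_0$, Algorithm 2.1 satisfies*

$$\limsup_{k\to\infty}\Delta_k^{1/k}\le e^{-1/C},\qquad\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le e^{-1/(dC)},$$

*where $C$ depends only on $r$, $d$ and the parameters.*

*Proof:* The initial level set is compact, so (A1) holds on it for some $\bar B$. By (3.1) and (3.3), $\sum_{k<N}\Delta_k^2/\nu_k=O(N)$. Then (3.4) and (3.5) give $\Delta_N=O(N^{-1/2})$, and hence $x_k\to x^*$.

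Along each line the order of vanishing is finite. The directions of order at most $j$ form an open set, so $d<\infty$ by compactness of the sphere.

We verify (A3) near $x^*$ by comparison with Taylor polynomials, as is usual for functions of finite type [3]. For $x,x'$ near $x^*$, put $\phi(\zeta)=f(x+\zeta(x'-x))$. Let $\psi$ be its Taylor polynomial of degree $d$ at $0$. By compactness of the sphere and continuity, some nonconstant coefficient of $\psi$ has modulus at least $c\|x'-x\|^d$, with $c>0$ independent of $x$ and $x'$. Hence, on $[0,1]$,

$$\operatorname{osc}\psi\ge c'\|x'-x\|^d,\qquad|\phi-\psi|=O(\|x'-x\|^{d+1}).$$

In a small ball about $x^*$ we therefore have $\operatorname{osc}\psi\le2\operatorname{osc}\phi$, and

$$\phi''(0)=\psi''(0)\le4d^4\operatorname{osc}\phi .$$

This is (A3) with $K=4d^4$. Taking $x=x^*$ also gives $\|x_k-x^*\|^d=O(\Delta_k)$.

Obtain $A$ from $f''(x^*)$ by halving the positive eigenvalues and replacing the zero eigenvalues with $1$. In a smaller ball, (A2) holds with $\chi=3$. Apply Theorem 4.7 with $\kappa=1$, starting from an index after which the iterates stay in this ball. The corresponding numbers $\Phi$, $\Psi$ and $R$ are finite, so they do not affect the upper limits. ∎

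## 6. Final Remarks

Powell's singular function in four variables has $r=2$ and $d=4$. By Lemma 2.1 and Theorem 5.3, all the methods that Sheng ran on it converge R-linearly in exact arithmetic, from every starting point.

The paper [18] closes by asking how the interval $[\rho_1,\rho_2]$ should be chosen. Under the hypotheses of Theorem 5.1, every fixed interval gives the optimal order in $\kappa$, so the choice can improve the worst-case rate only through its constant. For a convex polynomial, the value (2.8a) of [18] equals

$$2\int_0^1\zeta\phi''(\zeta)\,d\zeta\Big/\int_0^1\phi''(\zeta)\,d\zeta,$$

with $\phi$ as in Lemma 2.1. By equivalence of norms it lies between a positive number depending only on $d$ and $2$. Sheng's Algorithm 3.3 therefore needs no safeguard on this class.

The results have limits. They require convexity, and they count iterations rather than line search trials. The constant in Theorem 4.7 is very large and grows faster than exponentially with $r$. For general convex polynomials, the rate of order $\sqrt\kappa$ is proved only after the delay $k_0$. We have not determined the true dependence on $r$, nor whether this delay is necessary.

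## References

[1] Axelsson, O., Lindskog, G.: On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math. *48*, 499–523 (1986).

[2] Borwein, P., Erdélyi, T.: Polynomials and polynomial inequalities. New York: Springer 1995.

[3] Bruna, J., Nagel, A., Wainger, S.: Convex hypersurfaces and Fourier transforms. Ann. Math. *127*, 333–365 (1988).

[4] Byrd, R. H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. *26*, 727–739 (1989).

[5] Davidon, W. C.: Conic approximations and collinear scalings for optimizers. SIAM J. Numer. Anal. *17*, 268–281 (1980).

[6] Decker, D. W., Kelley, C. T.: Broyden's method for a class of problems having singular Jacobian at the root. SIAM J. Numer. Anal. *22*, 566–574 (1985).

[7] Ding, L., Jin, Q., Yang, J., Zhou, B.: On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009 (2026).

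[8] Jiang, R., Mokhtari, A.: Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. Adv. Neural Inf. Process. Syst. *36* (2023).

[9] Jin, Q., Jiang, R., Mokhtari, A.: Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. Adv. Neural Inf. Process. Syst. *37*, 16810–16851 (2024).

[10] Jin, Q., Mokhtari, A.: Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance. Adv. Neural Inf. Process. Syst. *38*, 87920–87939 (2025).

[11] Jin, Q., Ren, T., Ho, N., Mokhtari, A.: Statistical and computational complexities of BFGS quasi-Newton method for generalized linear models. arXiv:2206.00207 (2022).

[12] Nazareth, L.: A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms. SIAM J. Numer. Anal. *16*, 794–800 (1979).

[13] Nemirovsky, A. S., Yudin, D. B.: Problem complexity and method efficiency in optimization. New York: Wiley 1983.

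[14] Nesterov, Y.: Introductory lectures on convex optimization. Boston: Kluwer 2004.

[15] Powell, M. J. D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear programming (Cottle, R. W., Lemke, C. E., eds.), SIAM–AMS Proc. *9*, pp. 53–72. Providence 1976.

[16] Rodomanov, A., Nesterov, Y.: Rates of superlinear convergence for classical quasi-Newton methods. Math. Prog. *194*, 159–190 (2022).

[17] Rotfel'd, S. Yu.: Remarks on the singular numbers of a sum of completely continuous operators. Funct. Anal. Appl. *1*, 252–253 (1967).

[18] Sheng, S.: Interpolation by conic model for unconstrained optimization. Computing *54*, 83–98 (1995).

[19] Yuan, Y.: A modified BFGS algorithm for unconstrained optimization. IMA J. Numer. Anal. *11*, 325–332 (1991).
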